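\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\textbf{Compressed sensing with coherent time-frequency dictionaries, without separation, via iterated $l_1$-minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We reconstruct a sum of $s$ atoms of a coherent dictionary from undersampled data, with no condition on the distances between the atoms or on the sizes of their coefficients. An atom may be any function on an interval with a rational logarithmic derivative of degree $O(k)$, subject to mild size bounds. This includes Gabor atoms of all widths, chirplets, polynomial-phase signals, Cauchy wavelets, spikes and all their concatenations. Let $n$ be the signal length and $\tau$ the accuracy relative to the peak value of the signal. We show that the number of Gaussian measurements needed is polynomial in $s$, $k$, $\log(n/\tau)$ and the logarithm of the size of the discretized dictionary. The decoder runs in polynomial time and amplifies noise by an absolute constant. The proof rests on a Bernstein inequality: every such sum, however strongly its terms cancel, has a short approximate expansion with polynomially bounded coefficients. The degrees of our polynomials are large and have not been optimized.
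\end{abstract}

\section{Introduction}
Compressed sensing asks for a signal $f\in\mC^n$ to be reconstructed from
\begin{equation}\label{model}
y=Af+z,\qquad \|z\|_2\le\varepsilon,
\end{equation}
where the matrix $A$ has $m\ll n$ rows. If $f$ has $s$ nonzero coefficients in an orthonormal basis, $l_1$-minimization does this with $O(s\log(en/s))$ random measurements \cite{CRT,Donoho}. The signals of radar, sonar and audio are sparse in another sense. They are sums of a few pulses from a redundant dictionary whose neighbouring elements are almost parallel. The theory for bases extends to incoherent dictionaries \cite{RSV}. For coherent ones, Cand\`es, Eldar, Needell and Randall \cite{CENR} introduced the following notion.

\begin{definition}[$D$-RIP]
Let $D$ be an $n\times d$ matrix. The $D$-RIP constant $\delta_K$ of $A$ is the least $\delta$ such that
$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2$
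whenever $v$ has at most $K$ nonzero entries.
\end{definition}

Let $D$ be a Parseval frame, and let $\hat f$ minimize $\|D^*g\|_q$ subject to $\|Ag-y\|_2\le\varepsilon$. The estimate
\begin{equation}\label{analysis}
\|\hat f-f\|_2\le C_0\,s^{1/2-1/q}\,\|D^*f-(D^*f)_{[s]}\|_q+C_1\varepsilon,
\end{equation}
in which $x_{[s]}$ keeps the $s$ largest entries of $x$, was proved in \cite{CENR} for $q=1$ and $\delta_{2s}<0.08$. Li and Lin \cite{LiLin} obtained it for $q=1$ and $\delta_{2s}<0.493$, and for small $q$ and $\delta_{2s}<1/2$. The sharp constant for $q=1$ is $1/\sqrt2$ \cite{CZ,ZL}. These results do not depend on coherence, but they need $D^*f$ to be compressible, and a sum of a few columns of $D$ need not have this property. In the union of the Dirac and Fourier bases, a single spike has half of the energy of $D^*f$ spread evenly over $n$ entries.

The question behind this work therefore remains. Can every sum of $s$ atoms of a coherent dictionary be recovered, stably and in polynomial time, from a number of measurements that is polynomial in $s$ and polylogarithmic in the dimensions? For arbitrary dictionaries no such algorithm is known, and even preconditioned $l_1$-minimization can fail \cite{KKMR}. The known rates for $l_1$-synthesis depend on the geometry of the representation of $f$ \cite{MBKW}. Signal space methods \cite{DNW,GN} assume an oracle for near-best sparse approximation, which is intractable in general \cite{Natarajan,FKT}.

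The answer is positive for sums of exponentials. They can be recovered from $O(s\log^2n)$ Gaussian measurements by a Hankel method \cite{CQXY}. Chen, Kane, Price and Song \cite{CKPS} interpolated them without a frequency gap from $\tilde O(s^{51})$ samples, a bound that has since been greatly reduced \cite{SSWZ,CCSW,Zhang}; for denoising see \cite{Ostrovskii}. A span of exponentials is translation invariant, and this structure is absent when the atoms have different widths or chirp rates. We know of no comparable guarantee for the multiscale Gabor dictionary of Mallat and Zhang \cite{MZ}, for chirplets \cite{MH}, or for sums of linear chirps. Here we give one for a class that contains all of them.

Let $n\ge2$ be a power of two and $k\ge4$ an integer. A function on $[1,n]$ is identified with its samples on $[n]=\{1,\dots,n\}$ whenever a matrix or an $l_p$-norm is applied to it. The degree of a rational function is the larger of the degrees of its numerator and denominator.

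\begin{definition}\label{atoms}
A \emph{curve} is a real rational function $\lambda$ of degree at most $k$, together with a closed interval $I_\lambda\subset[1,n]$ on which $|\lambda|\le k$ and a real function $\theta_\lambda$ on $[1,n]$ that is a primitive of $\lambda$ on $I_\lambda$. An \emph{atom} of degree $k$ with curve $\lambda$ is a function
$$\varphi(t)=\one_{I_\lambda}(t)\exp\Big(\int_{t_0}^t\sigma(x)\,dx+i\theta_\lambda(t)\Big),$$
where $t_0\in I_\lambda$ and $\sigma$ is a real rational function of degree at most $k$ with $|\sigma|\le n^k$ on $I_\lambda$.

A curve $\mu$ \emph{covers} $\lambda$ if $I_\mu\supset I_\lambda$ and $|\mu-\lambda|\le1/n$ on $I_\lambda$. For a finite list $\cL$ of curves, $\Sigma_s(\cL)$ is the set of sums
$$f=\sum_{j=1}^sc_j\varphi_j\qquad\text{with}\qquad \sup_{t\in[1,n]}|f(t)|\le1,$$
in which $c_j\in\mC$ and the curve of each atom $\varphi_j$ is covered by a member of $\cL$.
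\end{definition}

The curve of an atom is its instantaneous frequency. The bound on $f$, taken over real $t$, only fixes the scale. The atoms may be arbitrarily close and the $c_j$ arbitrarily large. The list says nothing about the amplitudes, and the parameters need not lie on a grid. Here are some examples.
\begin{itemize}
\item The $8n+1$ constants $j/n$, $|j|\le4n$, cover the Gabor atoms $\exp(-(t-u)^2/v^2+i\xi t)$ for all real $u\in[1,n]$, $v\ge1$ and $|\xi|\le\pi$. They also cover spikes and damped sinusoids with arbitrary onsets. Spline wavelets of fixed order and sinusoids with Hann windows are sums of boundedly many atoms covered by this list.
\item For fixed $k$, a list of $n^{O(1)}$ curves covers all polynomial curves on intervals with integer endpoints. This gives chirps, chirplets and polynomial-phase signals.
\item A finite dictionary of atoms, for instance of Cauchy wavelets $(t-u+iv)^{-a}$ or hyperbolic chirps $(t-u)^{ib}$, is covered by its own curves. A union of lists covers a concatenation of dictionaries.
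\end{itemize}

The dyadic intervals are the sets $\{jw+1,\dots,(j+1)w\}\subset[n]$ with $w$ a power of two. From now on, $D$ is the matrix with columns
\begin{equation}\label{frame}
|J|^{-1/2}\,\one_J(t)\,e^{i(\theta_\mu(t)+\omega t)},\qquad \mu\in\cL,\quad J\text{ dyadic},\quad \omega\in\tfrac{2\pi}{n}\mZ\cap(-\pi,\pi].
\end{equation}
These form a unit-norm tight frame of $d=(2n-1)n|\cL|$ vectors, which contains the standard basis up to phases. Put
$$\|h\|_D=\min\{\|v\|_1:Dv=h\},$$
so that $\|h\|_D\le\|h\|_1$. Fix an accuracy $\tau\in(0,1)$ and set
\begin{equation}\label{L}
L=\max\{L_0,\ s+k+\log(n/\tau)\},
\end{equation}
where $L_0$ is a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants that do not depend on $L_0$.

The first result, Theorem \ref{bernstein}, is the inequality
$$\|f\|_D\le CL^9\|f\|_2+\tau\qquad\text{for all } f\in\Sigma_s(\cL).$$
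In nonlinear approximation this is called a Bernstein inequality. Such inequalities are known for incoherent frames and for frames with a restricted isometry property, and they can fail after an arbitrarily small perturbation of a frame \cite{GrN}.

The second and main result is Theorem \ref{main}. Suppose that $\delta_K\le1/2$ for some $K\ge CL^{50}$, as is the case with high probability for a Gaussian matrix with $O(L^{50}\log d)$ rows. Then a polynomial-time decoder recovers every $f\in\Sigma_s(\cL)$ from \eqref{model} with
$$\|\hat f-f\|_2\le\max\{12\varepsilon,\tau\}.$$
Unlike \eqref{analysis}, this bound has no term that depends on the compressibility of $f$. We deduce a near-best approximation algorithm for these dictionaries, and a recovery theorem for sums of analytic AM--FM components whose frequencies may cross or coincide. The exponent $50$ is very unlikely to be sharp, and for pure exponentials the best of the results cited above need far fewer measurements.

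Several tools are borrowed. The factorization of a differential operator by Wronskians is classical \cite{Polya}, and it was used to count zeros of similar sums in \cite{VvdP,KPT}. Lemma \ref{maurey} is Maurey's sampling argument \cite{Pisier}, in a form close to the transfer principle of \cite{Oliveira}. Our decoder uses adaptive dyadic partitions, as in best basis and chirplet path algorithms \cite{CW,CCH}, and votes along time-frequency curves, as in the Hough transform \cite{Barbarossa}.

Section 2 collects four elementary lemmas. Section 3 removes the dependence on the coefficients $c_j$ and proves the Bernstein inequality. Section 4 describes the decoder and proves the recovery theorem and its corollaries.

\section{Lemmas}
We write $\tn{x}=\dist(x,2\pi\mZ)$ and $\Delta(u,\rho)=\{z\in\mC:|z-u|\le\rho\}$. A function is called analytic on a closed set if it is analytic near it. We often use that
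$$n\le e^L,\qquad \tau\ge ne^{-L},\qquad \log_2n+1\le2L.$$

\begin{lemma}\label{maurey}
If $K\ge2$ and $\delta_K\le\delta<1$, then every $h\in\mC^n$ satisfies
$$(1-\delta)\|h\|_2^2\le\|Ah\|_2^2+\frac{2\delta}{K-1}\|h\|_D^2 .$$
\end{lemma}
\begin{proof}
Write $h=\sum_jv_jD_j$ with $a=\|v\|_1=\|h\|_D>0$. Let $X$ equal $a(v_j/|v_j|)D_j$ with probability $|v_j|/a$, and let $Y$ be the mean of $K$ independent copies of $X$. Then
$$\mathbb E\|Y\|_2^2=\Big(1-\frac1K\Big)\|h\|_2^2+\frac{a^2}K,\qquad
\mathbb E\|AY\|_2^2\le\Big(1-\frac1K\Big)\|Ah\|_2^2+\frac{(1+\delta)a^2}K .$$
Now take expectations in $(1-\delta)\|Y\|_2^2\le\|AY\|_2^2$.
\end{proof}

\begin{lemma}\label{rational}
Let $0<\kappa\le1\le k'$. Let $h\ne0$ be a rational function of degree at most $k'$ with no zero or pole in $\Delta(u,8k'\rho/\kappa)$. Then on $\Delta(u,\rho)$,
$$|h'/h|\le\frac{\kappa}{2\rho},\qquad |h/h(u)-1|\le\kappa.$$
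\end{lemma}
\begin{proof}
The function $h'/h$ is a sum of at most $2k'$ terms $\pm1/(z-a)$ with $|z-a|\ge4k'\rho/\kappa$. This gives the first bound. Integration gives $|h/h(u)-1|\le e^{\kappa/2}-1\le\kappa$.
\end{proof}

The bound in the next lemma does not depend on the size of $\beta$.

\begin{lemma}\label{ode}
Let $\beta$ be analytic on $\Delta(u,4\rho)$. Suppose that either $\beta\equiv0$, or $|\beta/\beta(u)-1|\le1/4$ and $|\beta'/\beta|\le1/(32\rho)$ on this disc. For every $q$ analytic on $\Delta=\Delta(u,2\rho)$ there is $Y$ analytic on $\Delta$ with
$$Y'+\beta Y=q,\qquad\max_\Delta|Y|\le8\rho\max_\Delta|q|.$$
\end{lemma}
\begin{proof}
If $\beta\equiv0$, integrate $q$ from $u$. Otherwise let $F'=\beta$. Then $\operatorname{Re}(1+(z-u)F''/F')>0$ on $\Delta(u,4\rho)$. A function with this property on a disc centred at $u$ maps the open disc injectively onto a convex set \cite[Theorem 2.11]{Duren}. Hence $F$ is injective near $\Delta$ and $F(\Delta)$ is convex.

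Let $z_*$ minimize $\operatorname{Re}F$ on $\Delta$. The function
$$Y(z)=\int_{z_*}^ze^{F(x)-F(z)}q(x)\,dx$$
solves the equation. Integrate along the preimage of the segment $[F(z_*),F(z)]$. On this path $\operatorname{Re}F(x)\le\operatorname{Re}F(z)$, and its length is at most $4\rho\max|\beta|/\min|\beta|\le8\rho$.
\end{proof}

\begin{lemma}\label{phase}
Let $u$, $w\ge1$ and $R\ge2$ be integers, and put $N=2Rw$. Let $a$ and $\psi$ be analytic on $\Delta(u,N)$, with $|a|\le1$ and $\psi$ real on the real axis. Put $\gamma=\tn{\psi'(u)}$. If $\gamma\ge4R/w$ and $|\psi'-\psi'(u)|\le\gamma/2$ on the disc, then
$$\Big|\frac1N\sum_{u-Rw\le t<u+Rw}e^{-(t-u)^2/w^2}a(t)e^{i\psi(t)}\Big|\le Ce^{-R^2/2}.$$
\end{lemma}
\begin{proof}
After subtracting an integer multiple of $2\pi t$ from $\psi$, we have $\gamma/2\le\operatorname{Re}\psi'\le2\pi-\gamma/2$ on the disc. Write $z=x+i\xi$. By the residue theorem, the sum is the integral of
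$$e^{-(z-u)^2/w^2}a(z)\,\frac{e^{i\psi(z)}}{e^{2\pi iz}-1}$$
over the rectangle with sides $x=u\pm Rw-1/2$ and $\xi=\pm Rw/2$. This rectangle lies in the disc and has perimeter $3N$.

On the rectangle, $|e^{2\pi iz}-1|\ge c\max\{1,e^{-2\pi\xi}\}$. Since $\operatorname{Im}\psi(z)=\int_0^\xi\operatorname{Re}\psi'(x+i\xi')\,d\xi'$, the fraction is at most $Ce^{-\gamma|\xi|/2}$ in modulus. Also $\xi^2/w^2\le\gamma|\xi|/8$. The integrand is therefore bounded by
$$C\exp\big(-(x-u)^2/w^2-3\gamma|\xi|/8\big),$$
which is at most $Ce^{-R^2/2}$ on each side.
\end{proof}

\section{Stable representation of sparse signals}
\subsection{Removing the coefficients}
We first show that, away from a small set of points, a sum of atoms can be rewritten with the same phases and with amplitudes of controlled size. The control is only exponential in $L^4$. This is enough, because Lemma \ref{phase} gains an exponential factor at polynomial cost.

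\begin{definition}\label{modal}
Let $\cC$ be a finite family of curves, with repetitions allowed. Let $Z\subset\mC$ be a finite set that contains $1$, $n$, and for each $\lambda\in\cC$ the poles of $\lambda$ and the endpoints of $I_\lambda$. A vector $f\in\mC^n$ is \emph{$(\cC,Z)$-modal} if, whenever $u\in[n]$, $\rho\ge1$ and $\dist(u,Z)>128L^3\rho$, it has an expansion
\begin{equation}\label{modes}
f(t)=\sum_{\lambda\in\cC,\ u\in I_\lambda}a_\lambda(t)e^{i\theta_\lambda(t)}+\zeta(t),\qquad t\in\mZ,\quad |t-u|\le\rho,
\end{equation}
where $|\zeta(t)|\le e^{-10L}$ and each $a_\lambda$ is analytic and bounded by $e^{L^4}$ on $\Delta(u,\rho)$.
\end{definition}

\begin{lemma}\label{wronski}
Let $f=\sum_{j=1}^sc_j\varphi_j$ be a sum of atoms of degree $k$ with $|f|\le1$ on $[1,n]$, and let $\cC=(\lambda_1,\dots,\lambda_s)$ be their curves. Then $f$ is $(\cC,Z)$-modal for a set $Z$ with $|Z|\le7L^5$.
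\end{lemma}
\begin{proof}
\emph{Step 1: a differential equation.} The points $1,n$ and the endpoints of the supports cut $[1,n]$ into at most $2s+1$ open intervals. Fix one of them. Among the atoms that do not vanish on it, choose a basis of their span, and renumber it $\varphi_1,\dots,\varphi_{s'}$. If $s'=0$ there is nothing to prove on this interval.

The function $\alpha_j=\varphi_j'/\varphi_j=\sigma_j+i\lambda_j$ is rational of degree at most $2k$. Let $Q_j$ be its denominator. By induction on $\nu$, the function $Q_j^\nu\varphi_j^{(\nu)}/\varphi_j$ is a polynomial of degree at most $2k\nu$. Hence the Wronskian of the first $l$ atoms has the form
$$W_l=\varphi_1\cdots\varphi_l\,U_l,$$
where $U_l$ is rational of degree at most $2kl^2$. It is not identically zero, since the atoms are analytic and independent. Put $W_0=U_0=1$ and
$$h_l=U_l/U_{l-1},\qquad\beta_l=\alpha_l+h_l'/h_l .$$
The degree of $h_l$ is at most $4ks^2\le L^3$.

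The map $M_l:g\mapsto W(\varphi_1,\dots,\varphi_l,g)/W_l$ is the only monic differential operator of order $l$ that annihilates $\varphi_1,\dots,\varphi_l$. Since $M_{l-1}\varphi_l=\varphi_lh_l$, we get $M_l=(\partial-\beta_l)M_{l-1}$. The functions $v_l=M_lf$ thus satisfy
\begin{equation}\label{system}
v_0=f,\qquad v_l=v_{l-1}'-\beta_lv_{l-1},\qquad v_{s'}=0 .
\end{equation}

Let $Z$ consist of $1$, $n$, the endpoints of the supports, and the zeros and poles of all nonzero functions among $\sigma_j$, $\lambda_j$, $\alpha_j-\alpha_l$ and $h_l$. The functions $h_l$ are taken from all the open intervals. Then
$$|Z|\le2s+2+4ks+4ks^2+2s(2s+1)L^3\le7L^5.$$

Suppose that $\rho\ge1$ and $\dist(u,Z)>128L^3\rho$. Then $\rho\le n$, and $[u-4\rho,u+4\rho]$ lies in one of the open intervals, on which we now work. Apply Lemma \ref{rational} with radius $4\rho$ and $\kappa=1/4$. On $\Delta(u,4\rho)$, each of the nonzero functions just listed differs from its value at $u$ by at most a quarter of the modulus of that value, and its logarithmic derivative is bounded by $1/(32\rho)$. In particular, the $\varphi_j$ and $v_l$ continue analytically to this disc, and $|\beta_l|\le B:=4n^k$ there.

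\emph{Step 2: the $v_l$ are bounded on the real axis.} Fix $t_1\in[u-2\rho,u+2\rho]$. Put $V=\max_{l<s'}|v_l(t_1)|$ and $r=1/(8B)$. By \eqref{system} and Gronwall's inequality,
$$|v_l(t)-v_l(t_1)|\le(e^{1/4}-1)V\le V/2\qquad\text{for }|t-t_1|\le r.$$
Let $\chi$ be the multiple of $(1-(t-t_1)^2/r^2)^s$ whose integral over $[t_1-r,t_1+r]$ is $1$. Then $|\chi|\le5^s(s+1)/(2r)$ on $\Delta(t_1,2r)$. For the index $l$ that attains $V$, integration by parts gives
$$\frac V2\le\Big|\int_{t_1-r}^{t_1+r}v_l\chi\Big|=\Big|\int_{t_1-r}^{t_1+r}f\cdot(\partial+\beta_1)\cdots(\partial+\beta_l)\chi\Big|.$$
There are no boundary terms, because $\chi$ vanishes to order $s$ at the endpoints. By Cauchy's estimate, each factor $\partial+\beta_j$ multiplies the maximum modulus by at most $s/r+B\le9sB$ if we shrink the disc by $r/s$. Since $|f|\le1$ on the real interval,
\begin{equation}\label{V}
V\le V_*:=2(s+1)(45sB)^s\le e^{CL^3}.
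\end{equation}

\emph{Step 3: solving \eqref{system} backwards.} Multiply the $\varphi_j$ and $h_l$ by constants so that $\max_{[u-2\rho,u+2\rho]}|\varphi_j|=1$ and $h_l(u)=1$. We construct functions $q_{l,j}$, analytic on $\Delta=\Delta(u,2\rho)$, such that
$$v_l=\sum_{j>l}\varphi_jq_{l,j},$$
and we bound $m_l=\sum_{j>l}\max_\Delta|q_{l,j}|$. For $l=s'$ the sum is empty and $m_{s'}=0$.

Suppose that the $q_{l,j}$ are known. For $j>l$, let $Y_j$ be the solution of $Y'+(\alpha_j-\alpha_l)Y=q_{l,j}/h_l$ given by Lemma \ref{ode}, and put $q_{l-1,j}=h_lY_j$. Then
$$(\partial-\beta_l)(\varphi_jq_{l-1,j})=\varphi_jq_{l,j},\qquad\sum_{j>l}\max_\Delta|q_{l-1,j}|\le14\rho\,m_l .$$
So $v_{l-1}-\sum_{j>l}\varphi_jq_{l-1,j}$ is annihilated by $\partial-\beta_l$, and it equals $b_l\varphi_lh_l$ for a constant $b_l$. Evaluate this identity at a point of $[u-2\rho,u+2\rho]$ where $|\varphi_l|=1$. By \eqref{V}, $\frac34|b_l|\le V_*+14\rho m_l$. With $q_{l-1,l}=b_lh_l$ we obtain $m_{l-1}\le40\rho m_l+2V_*$. Consequently
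$$f=\sum_{j\le s'}\varphi_jq_{0,j},\qquad m_0\le2sV_*(40n)^s\le e^{CL^3}.$$

\emph{Step 4: the moduli of the atoms.} Suppose that $|\sigma_j(u)|\rho\ge L^4/2$. Then $\sigma_j$ has constant sign and modulus at least $\frac34|\sigma_j(u)|$ on $[u-2\rho,u+2\rho]$, so $|\varphi_j|\le e^{-L^4/4}$ on $[u-\rho,u+\rho]$. Let $\zeta$ be the sum of the terms $\varphi_jq_{0,j}$ with such $j$. Then $|\zeta|\le e^{CL^3-L^4/4}\le e^{-10L}$.

For the other $j\le s'$, put $a_{\lambda_j}=q_{0,j}\varphi_je^{-i\theta_{\lambda_j}}$, where $\theta_{\lambda_j}$ is continued analytically. The factor $\varphi_je^{-i\theta_{\lambda_j}}$ has modulus at most $1$ at $u$ and logarithmic derivative $\sigma_j$. Hence $|a_{\lambda_j}|\le e^{CL^3+5L^4/8}\le e^{L^4}$ on $\Delta(u,\rho)$. Taking the remaining amplitudes to be zero gives \eqref{modes}.
\end{proof}

\subsection{The Bernstein inequality}
Let $R$ be the power of two with $2L^2\le R<4L^2$. To a dyadic interval $J=\{u,\dots,u+w-1\}$ we attach
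$$N=2Rw,\qquad b=\frac{4R}w,\qquad J^*=\{u-Rw,\dots,u+Rw-1\},\qquad G_J(t)=e^{-(t-u)^2/w^2},$$
and the frequencies $\Omega_J=\frac{2\pi}N\mZ\cap(-\pi,\pi]$. The letters $u,w,N,b$ always refer to the interval under discussion. We write $\|g\|_I$ for the $l_2$-norm of $g$ on a set $I$.

A curve $\mu$ is \emph{usable} at $J$ if $J^*\subset I_\mu$. In that case $N$ divides $n$. For usable $\mu$ and $\omega\in\Omega_J$, put
$$c_{J,\mu}(g,\omega)=\frac1N\sum_{t\in J^*}G_J(t)g(t)e^{-i(\theta_\mu(t)+\omega t)},\qquad
E_{J,\mu,\omega}(t)=\frac{\one_J(t)}{G_J(t)}\,e^{i(\theta_\mu(t)+\omega t)} .$$
Fourier inversion and Parseval's identity on $J^*$, with $G_J\ge1/e$ on $J$, give
\begin{equation}\label{fourier}
\begin{gathered}
\one_Jg=\sum_{\omega}c_{J,\mu}(g,\omega)E_{J,\mu,\omega},\qquad
\sum_\omega|c_{J,\mu}(g,\omega)|^2\le\frac{\|g\|_{J^*}^2}N,\\
\Big\|\sum_\omega x_\omega E_{J,\mu,\omega}\Big\|_2\le e\sqrt N\,\|x\|_2 .
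\end{gathered}
\end{equation}
If $\mu\in\cL$, we also have
\begin{equation}\label{ED}
\|E_{J,\mu,\omega}\|_2\le\|E_{J,\mu,\omega}\|_D\le10\sqrt w .
\end{equation}
Indeed, $1/G_J$ increases on $J$, so it is a combination of indicators of final segments of $J$, with nonnegative weights of sum at most $e$. Each final segment is a disjoint union of dyadic intervals of distinct lengths, and $e/(1-2^{-1/2})<10$.

Now let $f$ be $(\cC,Z)$-modal with $1\le p=|\cC|\le e^L$, and put
$$H=2^{12}L^3(L^2+p).$$
For a curve $\mu$, let $Z(\mu)$ consist of $Z$, the poles of $\mu$, and the zeros of all nonzero functions $\lambda-\mu-2\pi\nu$ with $\lambda\in\cC$, $\nu\in\mZ$ and $|\nu|\le k$. Then $|Z(\mu)\setminus Z|\le7pk^2$. We call $\mu$ \emph{regular} at $J$ if it is usable at $J$ and $\dist(u,Z(\mu))>Hw$.

Suppose that $\dist(u,Z)>Hw$. Since $Hw\ge128L^3N$, we can fix an expansion \eqref{modes} with $\rho=N$. Its curves, those with $u\in I_\lambda$, are called \emph{active}. They are usable at $J$, and so is any curve that covers one of them. Join two active curves if $\tn{\lambda(u)-\lambda'(u)}\le2b$, and call the connected components \emph{clusters}. For a cluster $\Gamma$, put
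$$f_\Gamma=\sum_{\lambda\in\Gamma}a_\lambda e^{i\theta_\lambda},\qquad\Omega(\Gamma,\mu)=\{\omega\in\Omega_J:\tn{\lambda(u)-\mu(u)-\omega}<b\text{ for some }\lambda\in\Gamma\}.$$
Note that
\begin{equation}\label{count}
|\Omega(\Gamma,\mu)|\le|\Gamma|\,(bN/\pi+1)\le3|\Gamma|R^2 .
\end{equation}

\begin{lemma}\label{local}
Let $\mu$ be regular at $J$.
\begin{enumerate}
\item[(i)] If $\tn{\lambda(u)-\mu(u)}>4pb$ for all active $\lambda$, then $|c_{J,\mu}(f,\omega)|\le2e^{-10L}$ whenever $|\omega|\le3pb$.
\item[(ii)] Suppose that $\tn{\lambda(u)-\mu(u)}\le Mb$ for some $\lambda\in\Gamma$, where $M\le9p$. Then $|\omega|\le(M+2p)b$ for all $\omega\in\Omega(\Gamma,\mu)$, and on $J$,
$$\Big|f_\Gamma-\sum_{\omega\in\Omega(\Gamma,\mu)}c_{J,\mu}(f,\omega)E_{J,\mu,\omega}\Big|\le e^{-8L}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda$ be active, and put
$$\gamma_0=\tn{\lambda(u)-\mu(u)},\qquad\gamma=\tn{\lambda(u)-\mu(u)-\omega}.$$
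We claim that
\begin{equation}\label{small}
\gamma\ge b\ \text{ and }\ \min\{|\omega|,\gamma_0\}\le11pb\quad\Longrightarrow\quad|c_{J,\mu}(a_\lambda e^{i\theta_\lambda},\omega)|\le Ce^{-L^4}.
\end{equation}
Choose $\nu$ with $|\lambda(u)-\mu(u)-2\pi\nu|=\gamma_0$. Then $|\nu|\le k$. The function $h=\lambda-\mu-2\pi\nu$ has degree at most $2k$. Either it vanishes identically, or it has no zero or pole within $Hw\ge384kpN$ of $u$. In both cases, using Lemma \ref{rational} with $\kappa=1/(24p)$ in the second, we get
$$|h-h(u)|\le\frac{\gamma_0}{24p}\qquad\text{on }\Delta(u,N).$$
The hypotheses of \eqref{small} give $\gamma_0\le\gamma+11pb\le12p\gamma$, so this variation is at most $\gamma/2$. Lemma \ref{phase}, with $\psi=\theta_\lambda-\theta_\mu-\omega t$, bounds the coefficient by $Ce^{L^4-R^2/2}\le Ce^{-L^4}$. This proves the claim.

In (i), \eqref{small} applies to every active curve. The remainder $\zeta$ contributes at most $e^{-10L}$ to each coefficient, and $Cpe^{-L^4}\le e^{-10L}$.

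In (ii), every curve of $\Gamma$ has $\gamma_0\le(M+2p-2)b\le11pb$. This gives the bound on $|\omega|$. If $\omega\notin\Omega(\Gamma,\mu)$, then \eqref{small} applies to every curve of $\Gamma$, so $|c_{J,\mu}(f_\Gamma,\omega)|\le e^{-10L}$. If $\omega\in\Omega(\Gamma,\mu)$, then every active curve outside $\Gamma$ has $\gamma>b$, by the definition of a cluster. Thus \eqref{small} applies to those curves, and $|c_{J,\mu}(f-f_\Gamma,\omega)|\le2e^{-10L}$. The inversion formula in \eqref{fourier}, applied to $f_\Gamma$, now gives an error of at most $2eNe^{-10L}\le e^{-8L}$.
\end{proof}

\begin{lemma}\label{modalbern}
Let $f$ be $(\cC,Z)$-modal with $1\le p=|\cC|\le e^L$, and let each $\lambda\in\cC$ be covered by some $\tilde\lambda\in\cL$. Then
$$\|f\|_D\le CpL^3\sqrt{H(|Z|+p^2k^2)}\;\|f\|_2+\tau .$$
\end{lemma}
\begin{proof}
Put $Z'=\bigcup_{\lambda\in\cC}Z(\tilde\lambda)$, so that $|Z'|\le|Z|+7p^2k^2$. Call a dyadic interval bad if $\dist(u,Z')\le Hw$. At most $(2H+1)|Z'|$ intervals of each length are bad. Starting from $[n]$, halve every bad interval of length at least two. This produces a partition of $[n]$ into at most $CH|Z'|L$ pieces, each of which is a singleton or is not bad.

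Let $J$ be a piece that is not a singleton. For each cluster $\Gamma$, pick $\lambda\in\Gamma$ and set $\mu_\Gamma=\tilde\lambda$. This curve is regular at $J$, and $|\lambda(u)-\mu_\Gamma(u)|\le1/n\le b$. By Lemma \ref{local}(ii), the vector
$$F_J=\sum_\Gamma\sum_{\omega\in\Omega(\Gamma,\mu_\Gamma)}c_{J,\mu_\Gamma}(f,\omega)E_{J,\mu_\Gamma,\omega}$$
satisfies $|f-F_J|\le2e^{-7L}$ on $J$. By \eqref{fourier}, \eqref{ED}, \eqref{count} and the Cauchy--Schwarz inequality, the $D$-norms of its terms add up to at most
$$\sum_\Gamma10\sqrt w\,\sqrt{3|\Gamma|R^2}\,\frac{\|f\|_{J^*}}{\sqrt N}\le CpL\|f\|_{J^*}.$$
For a singleton put $F_J=\one_Jf$. The same bound holds, with $f$ extended by zero outside $[n]$.

A point belongs to $J^*$ for at most $2R$ dyadic intervals of each length. Hence $\sum_J\|f\|_{J^*}^2\le CL^3\|f\|_2^2$, and
$$\Big\|\sum_JF_J\Big\|_D\le CpL\sqrt{H|Z'|L}\,\sqrt{L^3}\,\|f\|_2 .$$
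Finally, $\|f-\sum_JF_J\|_1\le2ne^{-7L}\le\tau$.
\end{proof}

We can now prove the first theorem.

\begin{thm}\label{bernstein}
Every $f\in\Sigma_s(\cL)$ satisfies
$$\|f\|_D\le CL^9\|f\|_2+\tau.$$
Moreover, there are $T\le CL^{16}$ atoms $\psi_1,\dots,\psi_T$ of degree $2k$, rescaled to unit $l_2$-norm, and coefficients $x_j$ such that
$$\Big\|f-\sum_{j=1}^Tx_j\psi_j\Big\|_1\le\tau,\qquad\sum_{j=1}^T|x_j|\le CL^9\|f\|_2 .$$
\end{thm}
\begin{proof}
Combine Lemmas \ref{wronski} and \ref{modalbern}, with $p=s\le L$, $|Z|\le7L^5$ and $H\le CL^5$. For the second statement, use the terms of $\sum_JF_J$. There are at most $CL^{11}$ pieces, each with at most $3sR^2\le CL^5$ terms. Each $E_{J,\mu,\omega}$ is an atom with $\sigma(t)=2(t-u)/w^2$ and curve $\mu+\omega$, and $|\mu+\omega|\le k+\pi\le2k$.
\end{proof}

\section{Recovery via iterated $l_1$-minimization}
Theorem \ref{bernstein} and Lemma \ref{maurey} show that one minimization of $\|\cdot\|_D$ recovers $f$ with relative error $O(L^9/\sqrt K)$, apart from the noise and $\tau$. To obtain a logarithmic dependence on the accuracy, we repeat this step on the residual. For that, the residual must have small $D$-norm. We therefore construct a denoiser that turns an estimate with $l_2$-error $\eta$ into one with $D$-norm error at most $CL^{25}\eta$. It plays the part that hard thresholding plays for a basis.

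Throughout this section we assume that
\begin{equation}\label{hyp}
f\text{ is }(\cC,Z)\text{-modal},\qquad\cC=(\lambda_1,\dots,\lambda_s),\qquad|Z|\le7L^5,\qquad\|f\|_2\le\sqrt n,
\end{equation}
and that each $\lambda_j$ is covered by some $\tilde\lambda_j\in\cL$. By Lemma \ref{wronski}, this holds for all $f\in\Sigma_s(\cL)$. We use the notation of Subsection 3.2 with $p=s$, and we put
$$P=2^{18}L^{10},\qquad Q=8sP .$$
Since $H\le2^{13}L^5$ and $|Z(\mu)|\le8L^5$, every curve $\mu$ and every length $w$ satisfy
\begin{equation}\label{P}
\#\{J\text{ dyadic}:|J|=w,\ \dist(u,Z(\mu))\le Hw\}\le P .
\end{equation}

\subsection{A denoiser}
A wrong curve can have a very large correlation with $f$ where it crosses a true one, so large correlations alone do not identify the true curves. By \eqref{P}, however, this happens on few intervals of each length. The denoiser therefore counts the intervals on which a curve is visible and ignores the sizes of the correlations.

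Its input is a vector $g\in\mC^n$ and a number $\eta\in[\tau,\sqrt n]$. It starts from $\cJ_n=\{[n]\}$. For $w=n,n/2,\dots,2$, it treats the current family $\cJ_w$ of dyadic intervals of length $w$ as follows.
\begin{enumerate}
\item \emph{Vote.} An interval $J\in\cJ_w$ votes for $\mu\in\cL$ if $\mu$ is usable at $J$ and
$$|c_{J,\mu}(g,\omega)|>2\eta/\sqrt N\qquad\text{for some }\omega\in\Omega_J\text{ with }|\omega|\le3sb .$$
\item \emph{Select.} Start with $\cM_w=\emptyset$. A vote of $J$ for $\mu$ is \emph{closed} if some $\mu'\in\cM_w$ is usable at $J$ and $\tn{\mu(u)-\mu'(u)}\le8sb$. Otherwise it is \emph{open}. As long as some curve has at least $Q$ open votes, add one such curve to $\cM_w$. This closes all the votes for that curve.
\item \emph{Fit or split.} For each $J\in\cJ_w$, solve the least squares problem
\begin{equation}\label{ridge}
\min_x\ \Big\|g-\sum_{\mu,\omega}x_{\mu,\omega}E_{J,\mu,\omega}\Big\|_J^2+\Big(\frac\tau{sn}\Big)^2\|x\|_2^2 .
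\end{equation}
Here $\mu$ runs over the curves of $\cM_w$ that are usable at $J$, and $\omega\in\Omega_J$ satisfies $|\omega|\le11sb$. If the minimum is at most $(64L^3\eta)^2$, accept $J$ and let $\tilde f$ equal the fitted sum on $J$. Otherwise put both halves of $J$ into $\cJ_{w/2}$.
\end{enumerate}
On the singletons in $\cJ_1$, set $\tilde f=g$. The accepted intervals and these singletons partition $[n]$. The output is $\mathcal T_\eta(g)=\tilde f$.

\begin{lemma}\label{votes}
If $\|g-f\|_2\le\eta$, then $|\cJ_w|\le8sQ$ and $|\cM_w|\le16s^2$ at every stage.
\end{lemma}
\begin{proof}
By \eqref{fourier},
\begin{equation}\label{noise}
|c_{J,\mu}(g-f,\omega)|\le\eta/\sqrt N .
\end{equation}

\emph{Few curves are selected.} Suppose that $J$ votes for $\mu$ and that $\mu$ is regular at $J$. By \eqref{noise}, $|c_{J,\mu}(f,\omega)|>\eta/\sqrt N\ge2e^{-10L}$ for some $|\omega|\le3sb$. Lemma \ref{local}(i) then gives an active $\lambda_j$ with $\tn{\lambda_j(u)-\mu(u)}\le4sb$.

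At the moment when $\mu$ is selected, \eqref{P} shows that at least $Q-P\ge Q/2$ of its open votes come from intervals at which it is regular. Assign the resulting pairs $(J,j)$ to $\mu$. No pair is assigned to two curves: their values at $u$ would be within $8sb$ of each other modulo $2\pi$, so the vote for the later curve would not have been open. Hence
\begin{equation}\label{M}
|\cM_w|\le2s|\cJ_w|/Q .
\end{equation}

\emph{Few intervals are split.} Consider the situation after the selection. Call $J\in\cJ_w$ exceptional if it has an open vote for some $\tilde\lambda_j$, or if $\dist(u,Z(\mu))\le Hw$ for some $\mu\in\cM_w\cup\{\tilde\lambda_1,\dots,\tilde\lambda_s\}$. There are at most $sQ+(|\cM_w|+s)P$ exceptional intervals. We show that every other $J$ is accepted.

Let $\Gamma$ be a cluster at $J$, and pick $\lambda_j\in\Gamma$. The curve $\tilde\lambda_j$ is regular at $J$, and $|\tilde\lambda_j(u)-\lambda_j(u)|\le1/n\le sb$. There are two cases.

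Suppose first that $J$ does not vote for $\tilde\lambda_j$. Apply Lemma \ref{local}(ii) with $\mu=\tilde\lambda_j$ and $M=s$. All frequencies in the resulting sum satisfy $|\omega|\le3sb$, so by \eqref{noise} its coefficients are at most $3\eta/\sqrt N$. By \eqref{fourier} and \eqref{count}, its $l_2$-norm is at most
$$3e\eta\sqrt{3|\Gamma|R^2}\le15|\Gamma|R\eta.$$
We discard this sum.

Suppose next that $J$ votes for $\tilde\lambda_j$. The vote is closed, so some $\mu\in\cM_w$ is usable at $J$ and satisfies $\tn{\lambda_j(u)-\mu(u)}\le9sb$. This $\mu$ is regular at $J$, because $J$ is not exceptional. Lemma \ref{local}(ii) with $M=9s$ approximates $f_\Gamma$ by a combination of vectors that are allowed in \eqref{ridge}. By \eqref{fourier}, its coefficient vector has $l_2$-norm at most $\|f\|_2\le\sqrt n$.

Let $x$ be the sum of the coefficient vectors from the second case. Then $\frac\tau{sn}\|x\|_2\le\tau\le\eta$, and
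$$\Big\|g-\sum x_{\mu,\omega}E_{J,\mu,\omega}\Big\|_J\le\eta+15sR\eta+2\sqrt n\,e^{-7L}\le(60L^3+2)\eta .$$
Thus $J$ is accepted.

By \eqref{M} and $Q=8sP$, it follows that
$$|\cJ_{w/2}|\le2\big(sQ+(|\cM_w|+s)P\big)\le\tfrac12|\cJ_w|+4sQ .$$
Induction gives $|\cJ_w|\le8sQ$, and then \eqref{M} gives $|\cM_w|\le16s^2$.
\end{proof}

\begin{lemma}\label{denoise}
If $\|g-f\|_2\le\eta$ and $\tau\le\eta\le\sqrt n$, then $\|f-\mathcal T_\eta(g)\|_D\le CL^{25}\eta$.
\end{lemma}
\begin{proof}
By Lemma \ref{votes}, the final partition has at most $16sQL\le CL^{13}$ pieces. On each of them $\|g-\tilde f\|_J\le64L^3\eta$. Hence
\begin{equation}\label{l2}
\|f-\tilde f\|_2\le CL^{19/2}\eta .
\end{equation}

Let $\cC'$ consist of $\cC$ and separate copies of all the selected curves. Let $Z'$ consist of $Z$, the first and last points of all the pieces, and the poles and interval endpoints of the selected curves. Then $|\cC'|\le CL^3$ and $|Z'|\le CL^{13}$, and all curves of $\cC'$ are covered by members of $\cL$. We check that $f-\tilde f$ is $(\cC',Z')$-modal.

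Let $u'\in[n]$ and $\rho\ge1$ satisfy $\dist(u',Z')>128L^3\rho$. Then $[u'-\rho,u'+\rho]$ lies between the first and last points of an accepted interval $J$, whose length satisfies $w\ge128L^3\rho$. There we have
$$\tilde f=\sum_\mu a_\mu e^{i\theta_\mu},\qquad a_\mu(z)=\frac1{G_J(z)}\sum_\omega x_{\mu,\omega}e^{i\omega z}.$$
On $\Delta(u',\rho)$ we have $|1/G_J|\le e$. Also $|e^{i\omega z}|\le e^2$, since $|\omega|\rho\le44sR\rho/w\le2$. Because $J$ was accepted,
$$\sum_\omega|x_{\mu,\omega}|\le\sqrt n\cdot64L^3\eta\cdot\frac{sn}\tau\le e^{CL}.$$
So $|a_\mu|\le e^{L^4}$. Subtracting this expansion from that of $f$ gives \eqref{modes} for $f-\tilde f$.

Apply Lemma \ref{modalbern} to $f-\tilde f$, now with $p\le CL^3$ and $H\le CL^6$. It gives
$$\|f-\tilde f\|_D\le CL^{31/2}\|f-\tilde f\|_2+\tau.$$
Together with \eqref{l2}, this proves the lemma.
\end{proof}

\subsection{Signal recovery}
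Suppose that $\delta_K\le\delta<1$, and put
$$\eta_*=\max\Big\{\frac{8\varepsilon}{\sqrt{1-\delta}},\ \tau\Big\},\qquad\eta_j=2^{-j}\sqrt n,\qquad g_0=0.$$
As long as $\eta_j\ge\eta_*$, the decoder computes
\begin{equation}\label{iteration}
g_{j+1}\in\argmin_{g\in\mC^n}\ \|g-\mathcal T_{\eta_j}(g_j)\|_D\quad\text{subject to}\quad\|Ag-y\|_2\le\varepsilon .
\end{equation}
It returns $\hat f=g_j$ for the first $j$ with $\eta_j<\eta_*$. Each step \eqref{iteration} is an ordinary $l_1$-minimization with the matrix $AD$.

The following theorem is the main result of the paper.

\begin{thm}\label{main}
There is an absolute constant $c_0>0$ with the following property. Let $\cL$ be a finite list of curves, let $D$ be the tight frame \eqref{frame}, and let $L$ be given by \eqref{L}. Suppose that, for some $K\ge2$, the matrix $A$ satisfies
\begin{equation}\label{condition}
\delta_K\le\delta<1,\qquad\frac{\delta}{(1-\delta)(K-1)}\le c_0L^{-50}.
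\end{equation}
Then for every $f\in\Sigma_s(\cL)$ and every $y=Af+z$ with $\|z\|_2\le\varepsilon$,
$$\|\hat f-f\|_2\le\max\Big\{\frac{8\varepsilon}{\sqrt{1-\delta}},\ \tau\Big\}.$$
Given the samples of the curves in $\cL$ and of their phases, the decoder solves at most $2L$ $l_1$-minimization problems in $d$ variables. The number of its other operations is polynomial in $m$, $n$, $|\cL|$ and $L$.
\end{thm}
\begin{proof}
We use only \eqref{hyp} and the covering assumption. We prove by induction that $\|g_j-f\|_2\le\eta_j$. This is true for $j=0$. Assume it for some $j$ with $\eta_j\ge\eta_*$, and put $h=g_{j+1}-f$. Since $f$ is feasible in \eqref{iteration}, Lemma \ref{denoise} gives
$$\|Ah\|_2\le2\varepsilon,\qquad\|h\|_D\le2\|f-\mathcal T_{\eta_j}(g_j)\|_D\le CL^{25}\eta_j .$$
By Lemma \ref{maurey} and \eqref{condition},
$$\|h\|_2\le\frac{2\varepsilon}{\sqrt{1-\delta}}+C\sqrt{2c_0}\,\eta_j\le\frac{\eta_j}4+\frac{\eta_j}4=\eta_{j+1},$$
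provided that $c_0$ is small enough. This proves the error bound.

There are at most $\log_2(\sqrt n/\tau)+1\le2L$ steps. Each call of the denoiser computes polynomially many coefficients $c_{J,\mu}(g,\omega)$ and solves at most $2n$ least squares problems of polynomial size.
\end{proof}

\begin{rem}
A normalized Gaussian matrix has $\delta_K\le1/2$ with probability at least $1-2e^{-cm}$ once $m\ge CK\log d$ \cite{CENR}. Thus
$$m=O\big((s+k+\log(n/\tau))^{50}\,\log(n|\cL|)\big)$$
measurements suffice for all $f\in\Sigma_s(\cL)$ at once. For a signal $f+f'$ that is only close to $f\in\Sigma_s(\cL)$, one counts $Af'$ as noise.

One may also take $K=2$ and $\delta$ of order $L^{-50}$ in \eqref{condition}. This needs $O(L^{100}\log d)$ Gaussian rows, and the hypothesis can then be verified in polynomial time by examining all pairs of columns of $D$.
\end{rem}

\subsection{Two consequences}
When the whole signal is known, the denoiser solves the sparse approximation problem of \cite{MZ} with polynomially more atoms and almost no loss in the error.

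\begin{cor}
Let $g\in\mC^n$, $\eta\in[\tau,\sqrt n]$ and $0<\kappa\le1$ be given, and suppose that $\|g-f\|_2\le\eta$ for some $f\in\Sigma_s(\cL)$. Then one can compute a combination $F$ of at most $CL^{50}/\kappa^2$ vectors $E_{J,\mu,\omega}$ and columns of $D$ such that, with probability at least $1/2$,
$$\|g-F\|_2\le(1+\kappa)\eta .$$
This takes one $l_1$-minimization and a number of other operations polynomial in $n$, $|\cL|$, $L$ and $1/\kappa$.
\end{cor}
\begin{proof}
By Lemma \ref{votes}, $\tilde f=\mathcal T_\eta(g)$ has at most $CL^{13}$ pieces, each with at most $16s^2\cdot CsR^2\le CL^7$ terms. Minimize $\|h\|_D$ subject to $\|g-\tilde f-h\|_2\le\eta$. Since $f-\tilde f$ is feasible, $\|h\|_D\le CL^{25}\eta$.

Let $Y$ be the mean of $T$ independent samples from $h$, drawn as in the proof of Lemma \ref{maurey}. Then $\mathbb E\|Y-h\|_2^2\le\|h\|_D^2/T$, which is at most $\kappa^2\eta^2/2$ for a suitable $T\le CL^{50}/\kappa^2$. Take $F=\tilde f+Y$ and use Markov's inequality.
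\end{proof}

If the components are bounded individually, the atoms need not be given by rational formulas.

\begin{cor}
Let $U=\{z\in\mC:\dist(z,[1,n])\le n/k\}$. Call a function admissible if it is analytic and bounded by $k$ on $U$ and real on $[1,n]$. Let $\mathcal F$ be a finite set of admissible functions. Consider the signals
$$f=\sum_{j=1}^sa_je^{i\theta_j},\qquad a_j\text{ analytic on }U,\qquad\sum_{j=1}^s\max_U|a_j|\le1,$$
where each $\theta_j$ is real, and $\theta_j'$ is admissible and within $1/(2n)$ of a member of $\mathcal F$ on $[1,n]$. With high probability, $O(L^{100}\log(n|\mathcal F|))$ Gaussian measurements allow all these signals to be recovered in polynomial time with $\|\hat f-f\|_2\le C(\varepsilon+\tau)$.
\end{cor}
\begin{proof}
The set $U$ contains the Bernstein ellipse of $[1,n]$ with parameter $1+c/k$. Truncating the Chebyshev series therefore approximates every admissible function on $[1,n]$, within $\tau/(4n^2)$, by a real polynomial of degree at most $k'=\lceil CkL\rceil$. These polynomials are curves for the parameter $k'$. Let $\cL$ consist of the approximants of the members of $\mathcal F$, and let $\lambda_j$ be the approximant of $\theta_j'$. Then each $\lambda_j$ is covered by a member of $\cL$.

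Choose primitives with $\theta_{\lambda_j}(1)=\theta_j(1)$, and put $f_0=\sum_ja_je^{i\theta_{\lambda_j}}$. Then $\|f-f_0\|_1\le\tau$. The vector $f_0$ satisfies \eqref{hyp} with $Z=\{1,n\}$, when $k$ is replaced by $k'$ and $L$ by the corresponding $L'\le CL^2$. If $\delta_K\le1/2$, the columns of $A$ have norm at most $2$, so $\|y-Af_0\|_2\le\varepsilon+2\tau$. The proof of Theorem \ref{main} now applies to $f_0$.
\end{proof}

\end{document}
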